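# Optimal Random Non-Adaptive Algorithms for Maximizing Brownian Motion with a Fixed Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approximating the maximum of a standard Brownian motion on the unit interval by the largest of its values at $n$ independent, identically distributed sites. The Beta(2/3,2/3) distribution is known to minimize the leading term of the mean error as $n\to\infty$. We show that for every $n\ge2$ exactly one distribution minimizes the mean error itself. It has a density, equals Beta(1/4,1/4) for $n=2,3$, and never equals Beta(2/3,2/3). We also expand the minimal error to three terms, with remainder $O(n^{-3/2})$. An explicit mixture of two beta distributions is optimal to this accuracy, while Beta(2/3,2/3) has an excess error of exact order $n^{-3/2}\log n$.

**Key words:** Global optimization, average performance, Brownian motion, optimal design.

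## 1. Introduction

This paper concerns random non-adaptive algorithms for maximizing a function on the unit interval. Such an algorithm draws $n$ sites independently from one distribution and reports the largest value observed. We take the function to be a Brownian path and judge an algorithm by its mean error.

Al-Mharmah and Calvin (1996) showed that the Beta(2/3,2/3) distribution is asymptotically optimal in this class, with mean error about $0.66228\,n^{-1/2}$. They pointed out that it need not be optimal for a given $n$. Our purpose is to treat the problem for a given $n$, with all Borel probability measures as competitors.

For each $n\ge2$ we prove that the optimal distribution is unique, characterize it, and show that it has a density. Its mass on $[0,t]$ is of order $t^{1/4}$ for small $t$, so it is never Beta(2/3,2/3). For large $n$ we show that its error is
$$A_1n^{-1/2}-A_2n^{-1}+A_3n^{-3/2}\log n+O(n^{-3/2}),$$
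with explicit constants $A_1\approx0.662$, $A_2\approx0.079$ and $A_3\approx0.049$. Beta(2/3,2/3) attains the first two terms but not the third. Mixing it with a small amount of Beta(1/3,1/3) attains all three.

The closest earlier results that we know of concern the leading order. Calvin (1995) treated uniform sampling with remainder $O(1/n)$. Calvin and Glynn (1997) found the limiting distribution of the normalized error, and Calvin and Glynn (1996) identified asymptotically optimal random methods for a class of diffusions. Janssen and van Leeuwaarden (2013) analyzed Erlang sampling at a constant rate. Deterministic sites (Asmussen, Glynn and Pitman 1995; Calvin 1996) and adaptive methods (Grill, Valko and Munos 2018) give smaller errors, but lie outside the class studied here.

Our starting point, that the gradient of the criterion is constant on the support of an optimal measure, is familiar from optimal design (Kiefer and Wolfowitz 1960). Molchanov and Zuyev (2000) developed it for Poisson processes, together with high-intensity limits. For $n=2$ our problem reduces to an energy problem solved by Pólya and Szegő (1931).

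Section 2 fixes the notation. Section 3 describes the optimal algorithm for each $n$, Section 4 determines its error, and Section 5 gives conclusions.

## 2. Notation

Let $f$ be a standard Brownian motion, with maximum $f^*$ and minimum $f_*$ on $[0,1]$. An algorithm is a Borel probability measure $\mu$ on $[0,1]$. The sites $t_1,t_2,\ldots$ have law $\mu$ and are independent of each other and of $f$. Put
$$M_n=\max_{1\le i\le n}f(t_i),\qquad e_n(\mu)=E(f^*-M_n).$$
As in Al-Mharmah and Calvin (1996), the value $f(0)$ counts only if $0$ is sampled. Writing $\mu\{f>x\}$ for the measure of $\{t:f(t)>x\}$, we have
$$e_n(\mu)=E\int_{f_*}^{f^*}\bigl(1-\mu\{f>x\}\bigr)^n\,dx. \tag{1}$$

All algorithms have the same error when $n=1$, so let $n\ge2$. The mean gain from placing the last observation at $t$ is the continuous function $\Psi_\mu(t)=E(f(t)-M_{n-1})^+$. Differentiating (1) gives
$$\frac{d}{du}\,e_n\bigl(\mu+u(\nu-\mu)\bigr)\Big|_{u=0+}=-n\int\Psi_\mu\,d(\nu-\mu). \tag{2}$$

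We write $\delta=\delta(t)=t(1-t)$, $\mathcal B$ for the beta function, and $\beta_\alpha$ for the Beta$(\alpha,\alpha)$ distribution. The positive constants $c,C$ may change from line to line. They may depend on $n$ in Section 3, but not in Section 4.

## 3. Optimal Random Algorithm

Fix $n\ge2$. The first lemma will show that an optimal distribution leaves no interval unsampled. For a finite nonempty set $T\subset[0,1]$, let $M_T=\max_Tf$ and $\psi_T(t)=E(f(t)-M_T)^+$.

LEMMA 3.1. *On each component of $[0,1]\setminus T$, the function $\psi_T$ is strictly concave, and*
$$\psi_T'(t)=\frac1{\sqrt{8\pi}}\sum_{s\in T}\frac{\operatorname{sgn}(t-s)}{|t-s|^{1/2}}\,P\bigl(M_T=f(s)\mid f(s)=f(t)\bigr). \tag{3}$$

*Proof.* Let $M_-$ and $M_+$ be the maxima of $f$ over the points of $T$ to the left and right of $t$, an empty maximum being $-\infty$. Put $u_\pm(t,x)=P(f(t)-M_\pm>x)$. By independence of increments, $\psi_T=\int_0^\infty u_-u_+\,dx$. Within a component, $\partial_tu_\pm=\mp\frac12\partial_x^2u_\pm$. Integration by parts gives
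$$\psi_T'=\tfrac12(d_-a_+-d_+a_-),\qquad a_\pm=u_\pm(t,0)>0,\quad d_\pm=-\partial_xu_\pm(t,0).$$
Here $d_\pm$ is the density of $f(t)-M_\pm$ at zero. Splitting it according to the site where $M_\pm$ is attained yields (3).

If $T$ has no point to the left of $t$, then $a_-=1$ and $d_-=0$. Otherwise let $s$ be the nearest such point and put $Y=M_--f(s)\ge0$. Then $f(t)-M_-=\sqrt{t-s}\,Z-Y$, with $Z$ standard normal and independent of $Y$. Hence $a_-$ is nondecreasing in $t$.

The variable $Y$ is the maximum of a Brownian motion over a finite set of times. Applying the strong Markov property when this motion first reaches $y>0$, we obtain
$$G(y):=P(Y\le y)=\int_0^\infty k(r)\,\frac{y}{\sqrt{2\pi r^3}}\,e^{-y^2/2r}\,dr,$$
where $k(r)\in(0,1]$ does not depend on $y$. So $G(y)/y$ is strictly decreasing. Another integration by parts gives
$$d_-=E\left[Z^2\,\frac{G(\sqrt{t-s}\,Z)}{\sqrt{t-s}\,Z};\ Z>0\right],$$
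which is strictly decreasing in $t$. The mirror statements hold for $a_+$ and $d_+$. Since $T$ is nonempty, $\psi_T'$ is strictly decreasing. ∎

LEMMA 3.2. *The function $e_n$ has a unique minimizer $\mu_n$. With hats denoting Fourier transforms, every algorithm $\nu$ satisfies*
$$e_n(\nu)-e_n(\mu_n)\ge c\int_{\mathbb R}|\hat\nu(\xi)-\hat\mu_n(\xi)|^2\,|\xi|^{-3/2}\,d\xi. \tag{4}$$
*Moreover, $\mu=\mu_n$ if and only if $\Psi_\mu$ attains its maximum at every point of the support of $\mu$.*

*Proof.* The function $e_n$ is weakly continuous, so it has a minimizer $\mu_n$. It is convex by (1), so (2) shows that the stated condition characterizes minimizers.

Since $-f$ is also a Brownian motion, the integrand in (1) may be replaced by $H_n(\mu\{f>x\})$, where
$$H_n(y)=\tfrac12\bigl(y^n+(1-y)^n\bigr),\qquad H_n''\ge n(n-1)2^{2-n}\ \text{ on }[0,1].$$
Put $m=\nu-\mu_n$. The derivative (2) at $\mu_n$ is nonnegative and $m$ has total mass zero. Therefore
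$$e_n(\nu)-e_n(\mu_n)\ge c\,E\int\bigl(m\{f>x\}\bigr)^2dx=-\frac c2\iint E|f(s)-f(t)|\,m(ds)\,m(dt).$$
Now $E|f(s)-f(t)|$ is a positive multiple of $\int(1-\cos\xi(t-s))|\xi|^{-3/2}d\xi$. This proves (4), and uniqueness follows. ∎

The next proof uses the difference quotient method from elliptic regularity theory.

LEMMA 3.3. *The restriction of $\mu_n$ to $(0,1)$ is absolutely continuous.*

*Proof.* Let $\varphi$ be smooth with compact support in $(0,1)$. For small $|\epsilon|$, the map $t\mapsto t+\epsilon\varphi(t)$ is an increasing bijection of $[0,1]$. Let $\nu_\epsilon$ be the image of $\mu_n$ under it. A time change gives
$$e_n(\nu_\epsilon)=Ef^*-E\max_{i\le n}\int_0^{t_i}\sqrt{1+\epsilon\varphi'}\,df,$$
where the $t_i$ have law $\mu_n$. The last expectation is a convex function of the integrand, and by Doob's inequality it is Lipschitz for the $L^2[0,1]$ norm. The average of the integrands for $\epsilon$ and $-\epsilon$ is $1+O(\epsilon^2)$. Hence
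$$e_n(\nu_\epsilon)+e_n(\nu_{-\epsilon})\le2e_n(\mu_n)+C\epsilon^2.$$
Since $e_n(\nu_{-\epsilon})\ge e_n(\mu_n)$, we get $e_n(\nu_\epsilon)-e_n(\mu_n)\le C\epsilon^2$.

As $\epsilon\to0$, the quotient $|\hat\nu_\epsilon-\hat\mu_n|/|\epsilon|$ tends pointwise to $|\xi|\,|\widehat{\varphi\mu_n}|$. By (4) and Fatou's lemma, $\int|\xi|^{1/2}|\widehat{\varphi\mu_n}|^2d\xi<\infty$. Thus $\varphi\mu_n$ has a square integrable density. ∎

To study the endpoints we use two classical facts about the transform $\int e^{-wy}dS(y)$ of a positive measure $dS$ on $[0,\infty)$; see Widder (1941, Chapters II and V). Landau's theorem says that a finite abscissa of convergence is a singular point. The Wiener–Ikehara theorem says that if the transform converges for $\operatorname{Re}w>1$, and its difference from $K/(w-1)$ extends continuously to $\operatorname{Re}w\ge1$, then $e^{-y}S(y)\to K$.

LEMMA 3.4. *If $\Psi_\mu$ is constant on $[0,1]$, then $t^{-1/4}\mu[0,t]$ has a finite positive limit as $t\downarrow0$.*

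*Proof.* Let $N_s=1+\#\{i\le n-2:t_i=s\}$, and for $s\neq t$ put
$$W(s,t)=E\bigl[N_s^{-1}\,1\{f(t_i)\le f(s)\text{ for all }i\le n-2\}\bigm|f(s)=f(t)\bigr].$$
By symmetry and Jensen's inequality, $w_n\le W\le1$, where $w_n=2^{2-n}/n$. Averaging (3) over $T=\{t_1,\ldots,t_{n-1}\}$ shows that $\Psi_\mu$ is absolutely continuous, with
$$\Psi_\mu'(t)=\frac{n-1}{\sqrt{8\pi}}\int\frac{\operatorname{sgn}(t-s)}{|t-s|^{1/2}}\,W(s,t)\,\mu(ds)\quad\text{a.e.} \tag{5}$$
By hypothesis this vanishes. So for each measurable $k\ge0$ on $[0,1]$,
$$\iint_{s<t}\frac{k(t)W(s,t)}{\sqrt{t-s}}\,dt\,\mu(ds)=\iint_{t<s}\frac{k(t)W(s,t)}{\sqrt{s-t}}\,dt\,\mu(ds). \tag{6}$$

Let $\mathcal M(\zeta)=\int s^{-\zeta}\mu(ds)$, and let $\zeta_0$ be the supremum of the real $\zeta$ for which it is finite. We first show that $0<\zeta_0<1/2$. Fix $0<\alpha<w_n/6$ and take $k(t)=(t\vee\epsilon)^{-1/2-\alpha}$ in (6). Since $\mathcal B(1/4,1/2)<6$, this gives
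$$\frac{w_n}{\alpha}\int\bigl((s\vee\epsilon)^{-\alpha}-1\bigr)\mu(ds)\le6\int(s\vee\epsilon)^{-\alpha}\mu(ds).$$
Letting $\epsilon\downarrow0$, we find that $\mathcal M(\alpha)<\infty$, and in particular $\mu\{0\}=0$. On the other hand, if $0<\zeta<1/2$ and $\mathcal M(\zeta)<\infty$, then $k(t)=t^{-1/2-\zeta}$ gives $w_n\mathcal B(\frac12-\zeta,\frac12)\le\mathcal B(\zeta,\frac12)$. This fails near $\zeta=1/2$. Thus $\alpha\le\zeta_0<1/2$.

Next put $W_0=P(f(t_i)\le0\text{ for all }i\le n-2)>0$ and $r=s\vee t$. If all these $t_i$ exceed $r$, then $N_s=1$, and the event defining $W$ becomes $\{f(t_i)\le f(r)\text{ for all }i\}$, which is independent of the conditioning. For $y>r$, the signs of $f(y)-f(r)$ and $f(y)$ differ with probability $\pi^{-1}\arcsin\sqrt{r/y}$. Consequently
$$|W(s,t)-W_0|\le n\int\min\bigl(1,\sqrt{r/y}\bigr)\,\mu(dy)\le C(s\vee t)^\alpha. \tag{7}$$

For $0<\operatorname{Re}\zeta<\zeta_0$, integrate (5) against $t^{-1/2-\zeta}$ and write $W=W_0+(W-W_0)$. The result is
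$$W_0\,m(\zeta)\mathcal M(\zeta)=W_0\int\!\!\int_1^\infty\frac{t^{-1/2-\zeta}}{\sqrt{t-s}}\,dt\,\mu(ds)-\int\!\!\int_0^1\frac{t^{-1/2-\zeta}\operatorname{sgn}(t-s)}{|t-s|^{1/2}}(W-W_0)\,dt\,\mu(ds), \tag{8}$$
where
$$m(\zeta)=\mathcal B(\zeta,\tfrac12)-\mathcal B(\tfrac12-\zeta,\tfrac12)=\frac{\Gamma(\zeta)\Gamma(\frac12-\zeta)}{\sqrt\pi}\,(\cos\pi\zeta-\sin\pi\zeta).$$
By (7), the last inner integral in (8) converges absolutely and is at most $C(1+s^{\alpha-\operatorname{Re}\zeta})(1+|\log s|)$ in modulus, locally uniformly for $0<\operatorname{Re}\zeta<1/2$. So the right side of (8) is analytic for $0<\operatorname{Re}\zeta<\min(\frac12,\zeta_0+\alpha)$.

The only zero of $m$ in $0<\operatorname{Re}\zeta<1/2$ is a simple zero at $1/4$. Landau's theorem forces $\zeta_0=1/4$. Thus $\mathcal M$ has a simple pole there and no other singularity on $\operatorname{Re}\zeta=1/4$.

Finally, $S(y)=\int_{[e^{-y},1]}s^{-5/4}\mu(ds)$ has transform $\mathcal M(5/4-w)$. By the Wiener–Ikehara theorem, $S(y)\sim Ke^y$ with $K>0$. Integrating $e^{-5y/4}dS(y)$ by parts gives $\mu[0,t]\sim4Kt^{1/4}$. ∎

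These lemmas give our first main result.

THEOREM 3.1. *For each $n\ge2$ there is exactly one optimal random non-adaptive algorithm $\mu_n$. It has the following properties.*

(a) *It is the only distribution $\mu$ for which $\Psi_\mu$ is constant on $[0,1]$.*

(b) *It is absolutely continuous, is symmetric about $1/2$, and has support $[0,1]$.*

(c) *For some $K_n\in(0,\infty)$, $\mu_n[0,t]\sim K_nt^{1/4}$ as $t\downarrow0$. In particular, $\mu_n\ne\beta_{2/3}$.*

(d) *$\mu_2=\mu_3=\beta_{1/4}$.*

*Proof.* Existence and uniqueness are in Lemma 3.2. Time reversal leaves $e_n$ unchanged, so $\mu_n$ is symmetric.

Suppose that the complement of the support has a component. If both its endpoints are in the support, then $\Psi_{\mu_n}$ is maximal at both. By Lemma 3.1 it is strictly concave between them, which is impossible. If the component is $[0,s)$, then (5) shows that $\Psi_{\mu_n}(0)>\Psi_{\mu_n}(s)$, which is also impossible. The case $(s,1]$ is symmetric. So the support is $[0,1]$, and Lemma 3.2 gives (a).

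Lemma 3.4 gives (c) and excludes atoms at the endpoints. With Lemma 3.3 this completes (b).

For $n=2$ we have $W=1$. The substitution $s/(1-s)=ut/(1-t)$ gives
$$\int_0^t(t-s)^{-1/2}\delta(s)^{-3/4}ds=\mathcal B(\tfrac14,\tfrac12)\,\delta(t)^{-1/4}.$$
By reflection, the corresponding integral over $(t,1)$ has the same value. So (5) vanishes for $\beta_{1/4}$, and $\mu_2=\beta_{1/4}$. Since $H_2=\frac12-y(1-y)$ and $H_3=\frac12-\frac32y(1-y)$, the functions $e_2$ and $e_3$ have the same minimizer. ∎

## 4. Error of the Optimal Algorithm

We now let $n$ be large. Define
$$\kappa=\mathcal B(\tfrac23,\tfrac23)^{1/2},\qquad\sigma=\frac{\Gamma(1/3)}{6\,\Gamma(5/6)}-\frac{\Gamma(2/3)}{\Gamma(1/6)}\approx0.1523,\qquad\theta=\frac38-\frac1{2\sqrt3},$$
$$A_1=\frac{\kappa^3}{\pi\sqrt2},\qquad A_2=\frac{\kappa^2}{2(2\pi)^{3/2}}\iint_{0<s<t<1}\frac{\bigl(\delta(t)^{1/6}-\delta(s)^{1/6}\bigr)^2}{\sqrt{s(t-s)^3(1-t)}}\,ds\,dt,\qquad A_3=A_1\Bigl(\theta-\frac{\sigma^2}2\Bigr),$$
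and
$$R_n=A_1n^{-1/2}-A_2n^{-1}+A_3n^{-3/2}\log n. \tag{9}$$
The plan is to expand the gain from an extra observation under smooth Poisson sampling. Convexity then turns a nearly constant gain into a lower bound for every algorithm, smooth or not.

Let $\lambda$ denote both an integrable intensity on $[0,1]$, extended by zero, and the corresponding measure. Write $\lambda(s,t)=\int_s^t\lambda$, $|\lambda|=\lambda(0,1)$ and $\Lambda_x=\lambda\{f>x\}$. Let $M$ be the maximum of $f$ over an independent Poisson sample of intensity $\lambda$, with $M=f_*$ if the sample is empty. Put
$$\mathcal E(\lambda)=E(f^*-M)=E\int_{f_*}^{f^*}e^{-\Lambda_x}dx,\qquad\psi_\lambda(t)=E(f(t)-M)^+=E\int_{f_*}^{f(t)}e^{-\Lambda_x}dx.$$
The functional $\mathcal E$ is decreasing, and its derivative at $\lambda$ in a direction $\nu$ is $-\int\psi_\lambda\,d\nu$.

The expansions are in powers of
$$z=z(t)=n^{-1/2}\delta^{-1/3}.$$
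For a positive function $\varpi$, we write $v=O_*(\varpi)$ if $|v^{(j)}|\le C_j\varpi\delta^{-j}$ on $(0,1)$ for every $j\ge0$. We call $\lambda$, which depends on $n$, *admissible* if $\ell=\lambda^{-1/2}$ satisfies
$$\ell\ge c\sqrt\delta\,z,\qquad\ell=O_*(\sqrt\delta\,z).$$
Then $\lambda\delta\asymp z^{-2}$, and $\lambda$ varies by a bounded factor within distance $\delta(t)/2$ of $t$. The basic example is $\lambda_0=n\beta_{2/3}$, for which $\ell_0=\kappa\sqrt\delta\,z$. Our estimates are uniform over intensities with the same admissibility constants. In Lemmas 4.1–4.4, $n$ need not be an integer.

For a small fixed threshold $z_1>0$, let $I=\{z\le z_1\}=[\tau,1-\tau]$ and $J=[0,1]\setminus I$. Then $\tau\asymp n^{-3/2}$, and for admissible $\lambda$ direct integration gives
$$\int_Iz^kd\lambda=O(1)\ \ (k>2),\qquad\int_Jz^kd\lambda=O(1)\ \ (k<2),\qquad\int_I\frac{dt}\delta=3\log n+O(1). \tag{10}$$

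We use $\chi$ for a smooth function of $z$ with values in $[0,1]$, equal to $1$ for $z\le\epsilon$ and to $0$ for $z\ge2\epsilon$, where $\epsilon>0$ is fixed. If $v=O_*(z^k)$, then $\chi v=O_*(z^{j})$ for $j\le k$, and $(1-\chi)v=O_*(z^{j})$ for $j\ge k$.

Finally, put $p=(\pi t)^{-1/2}$ and $q=(\pi(1-t))^{-1/2}$, so that $h=pq$ is the arcsine density. Define
$$Uv(t)=\frac1{2\sqrt\pi}\int_0^t\frac{p(s)}{p(t)}\,\frac{v(t)-v(s)}{(t-s)^{3/2}}\,ds,\qquad Vv(t)=\frac1{2\sqrt\pi}\int_t^1\frac{q(s)}{q(t)}\,\frac{v(t)-v(s)}{(s-t)^{3/2}}\,ds,$$
$$N(\ell)=(U\ell)(V\ell)+U(\ell\,U\ell)+V(\ell\,V\ell)+\frac{3\ell^2}{8\delta},\qquad\omega=(U+V)\ell_0.$$

LEMMA 4.1. *If $\lambda$ is admissible, $0\le k<2$ and $v=O_*(z^k)$, then $U(\ell v)$ and $V(\ell v)$ are $O_*(z^{k+1})$. Moreover,*
$$\omega=-\sigma\kappa z\bigl(1+O(\delta^{1/6})\bigr),\qquad N(\ell_0)=\theta\kappa^2z^2\bigl(1+O(\delta^{1/6})\bigr). \tag{11}$$

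*Proof.* Use the variable $\xi=\log(t/(1-t))$. Then $d/d\xi=\delta\,d/dt$, so $O_*(\varpi)$ means that the function and all its $\xi$-derivatives are $O(\varpi)$. Substitution gives
$$\sqrt\delta\,Uv(\xi)=\frac1{2\sqrt\pi}\int_0^\infty\bigl(v(\xi)-v(\xi-r)\bigr)\frac{e^{-r/2}}{(1-e^{-r})^{3/2}}\,dr,$$
and the same formula holds for $V$ with $\xi+r$ in place of $\xi-r$. These operators commute with $d/d\xi$. They therefore preserve $O_*(\varpi)$ whenever $\varpi(\xi+r)\le Ce^{\alpha|r|}\varpi(\xi)$ with $\alpha<1/2$. The weight $\sqrt\delta\,z^{k+1}$ is a multiple of $\delta^{1/6-k/3}$ and has this property. This proves the first assertion.

A beta integral shows that, for $|\alpha|<1/2$, the operator $\sqrt\delta\,U$ multiplies $e^{\alpha\xi}$ by $u(\alpha)=\Gamma(\alpha+\frac12)/\Gamma(\alpha)$. Likewise $\sqrt\delta\,V$ multiplies it by $u(-\alpha)$. With $u_\pm=u(\pm1/6)$, we have
$$u_++u_-=-\sigma,\qquad u_+u_-=-\frac1{6\sqrt3},$$
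the second by the reflection formula.

On the whole line, $\delta^{1/6}=e^{\xi/6}+O_*(e^{\xi/3})$. Hence $\sqrt\delta\,U\delta^{1/6}=u_+e^{\xi/6}+O_*(e^{\xi/3})$. This function is also $O_*(\delta^{1/6})$, so
$$\delta^{1/6}U\delta^{1/6}=u_+e^{-\xi/6}+O_*(1+e^{\xi/6}).$$
A second application of $\sqrt\delta\,U$ gives $u_+u_-e^{-\xi/6}+O(1+e^{\xi/6})$. The same calculations hold for $V$ with $u_+$ and $u_-$ exchanged. Since $3u_+u_-+\frac38=\theta$, we obtain (11) for $t\le1/2$. Symmetry gives the rest. ∎

Let
$$a(t)=E\exp\bigl(-\lambda\{s<t:f(s)>f(t)\}\bigr)$$
be the probability that no observation to the left of $t$ exceeds $f(t)$, with $a=1$ for $t\le0$. Let $b(t)$ be the corresponding probability for observations to the right, with $b=1$ for $t\ge1$.

LEMMA 4.2. *For admissible $\lambda$ there is $z_0>0$, independent of $n$, such that where $z\le z_0$,*
$$a=p\ell\bigl(1-U\ell+U(\ell\,U\ell)-\rho+O(z^{5/2})\bigr),\qquad\rho=\frac34\ell\ell'-\frac{\ell^2}{4t}. \tag{12}$$
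*The same holds for $b$, with $p$, $U$, $\rho$ replaced by $q$, $V$ and $\tilde\rho=-\frac34\ell\ell'-\frac{\ell^2}{4(1-t)}$.*

*Proof.* By time reversal it suffices to treat $a$. Put
$$D_\lambda w(t)=\frac1{2\sqrt\pi}\int_0^\infty\frac{w(t)-e^{-\lambda(t-y,t)}w(t-y)}{y^{3/2}}\,dy,\qquad\mathcal L=D_0+D_\lambda,$$
where $D_0$ corresponds to zero intensity.

We begin with a comparison principle. The zero set of the Brownian motion $f(t-\cdot)-f(t)$, continued to all times, is the closed range of a driftless subordinator $S$ with Lévy measure $\pi^{-1/2}y^{-3/2}dy$. The signs of the excursions are independent fair coins (Revuz and Yor 1991, Chapter XII). Put
$$X_u=t-S_u,\qquad\Pi_u=\prod_{r\le u}\tfrac12\bigl(1+e^{-\lambda(X_r,X_{r-})}\bigr).$$
Averaging over the signs gives $a(t)=E\Pi_\infty$.

Write $\{z\le z_0\}=[\tau_0,1-\tau_0]$, take $t$ in this interval, and let $\zeta$ be the first time that $X\le\tau_0$. Then $E\zeta<\infty$, and $a(t)=E[\Pi_\zeta a(X_\zeta)]$ by the strong Markov property. Suppose that $w$ is smooth and integrable on $(0,1)$ and equals $1$ on $(-\infty,0]$. Compensating the jumps of $\Pi_uw(X_u)$ gives
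$$w(t)=E[\Pi_\zeta w(X_\zeta)]+E\int_0^\zeta\Pi_u\,\mathcal Lw(X_u)\,du.$$
So if $w\ge a$ on $(0,\tau_0]$ and $\mathcal Lw\ge0$ on $[\tau_0,1-\tau_0]$, then $w\ge a$ on $[\tau_0,1-\tau_0]$. The same holds with all three inequalities reversed.

Next let $v=O_*(1)$ and $w=p\ell v$, extended by zero to $t\le0$. We claim that where $z\le1$,
$$\mathcal Lw=p\bigl(v+U(\ell v)+\rho v+\tfrac12\ell^2v'+O(z^3)\bigr). \tag{13}$$
Since $D_0p=0$, we have $D_0w=p\,U(\ell v)$. For $y\le\delta/2$, Taylor's formula gives
$$e^{-\lambda(t-y,t)}w(t-y)=e^{-\lambda y}\bigl(w-yw'+\tfrac12\lambda'y^2w\bigr)+O\bigl(p\ell\,(y/\delta)^2e^{-c\lambda y}\bigr),$$
with the functions on the right evaluated at $t$. The remainder contributes $O(pz^4)$ to $D_\lambda w$. For $y>\delta/2$ both exponentials are at most $e^{-c/z^2}$, and $\int_{y>\delta/2}|w(t-y)|y^{-3/2}dy=O(pz)$. So using the displayed main term for all $y>0$ costs only $O(pe^{-c/z^2})$. Three gamma integrals now give
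$$D_\lambda w=\sqrt\lambda\,w+\frac{w'}{2\sqrt\lambda}-\frac{\lambda'w}{8\lambda^{3/2}}+O(pz^3),$$
which proves (13). Also
$$\mathcal L1_{(-\infty,0]}=-p\bigl(1+e^{-\lambda(0,t)}\bigr)=-p\bigl(1+O(z^3)\bigr).$$

Take the cutoff with $\epsilon=1$, and set
$$v=1+\chi\bigl(-U\ell+U(\ell\,U\ell)-\rho\bigr),\qquad v_0=\Bigl(\frac z{1+z}\Bigr)^{5/2}.$$
Both are $O_*(1)$. Moreover $v=1+O_*(z)$, $v=1-U\ell+O_*(z^{3/2})$ and $v_0=O_*(z^{7/4})$. By Lemma 4.1 and (13), where $z\le1$,
$$\mathcal L(p\ell v)=p\bigl(1+O(z^{5/2})\bigr),\qquad\mathcal L(p\ell v_0)=pz^{5/2}\bigl(1+O(z^{1/4})\bigr).$$
Choose $z_0\le1$ so that the last expression is at least $pz^{5/2}/2$ for $z\le z_0$. Put
$$w_\pm=1_{(-\infty,0]}+p\ell(v\pm Kv_0).$$
On $(0,\tau_0]$, both $p\ell$ and $v_0$ are bounded below by positive constants, while $0\le a\le1$. For a large constant $K$ we therefore have $w_-\le a\le w_+$ on $(0,\tau_0]$, and $\mathcal Lw_-\le0\le\mathcal Lw_+$ on $[\tau_0,1-\tau_0]$. The comparison principle yields (12). ∎

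LEMMA 4.3. *Let $\lambda$ be admissible and let $z_1$ be sufficiently small. On $I$,*
$$\psi_\lambda=\frac{h\ell^3}{2\sqrt2}\Bigl(1-(U+V)\ell+N(\ell)+O(z^{5/2})\Bigr), \tag{14}$$
*where the implied constant does not depend on $z_1$. For each such fixed $z_1$,*
$$E\int_{f_*}^{\sup_Jf}e^{-\Lambda_x}dx=O(n^{-3/2}). \tag{15}$$
*In particular, $\psi_\lambda=O(n^{-3/2})$ on $J$.*

*Proof.* Extend $f$ to a two-sided Brownian motion. For $y>0$ and $x=f(t)-y$, let $(s,r)$ be the component of $\{f>x\}$ containing $t$. The variables $t-s$ and $r-t$ are independent, each with density $k_y(u)=y(2\pi u^3)^{-1/2}e^{-y^2/2u}$. Given them, the strong Markov property shows that $e^{-\Lambda_x}$ has mean $a(s)e^{-\lambda(s,r)}b(r)$. Apart from a null set, $x>f_*$ exactly when $s>0$ or $r<1$. Since
$$\int_0^\infty k_y(u_1)k_y(u_2)\,dy=(8\pi)^{-1/2}(u_1+u_2)^{-3/2},$$
we obtain
$$\psi_\lambda(t)=\frac1{\sqrt{8\pi}}\iint\frac{a(s)b(r)e^{-\lambda(s,r)}}{(r-s)^{3/2}}\,ds\,dr. \tag{16}$$
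The integral is over $s<t<r$ with $s>0$ or $r<1$.

By symmetry assume $t\le1/2$, and take $z_1\le z_0/2$. Put $y_1=t-s$, $y_2=r-t$ and $d=y_1+y_2$. Note that $h\ell^3\asymp n^{-3/2}$.

First consider the part of (16) where $\max(y_1,y_2)>\delta/2$, so that $\lambda(s,r)\ge cz^{-2}$. The range $r>3/4$ contributes $O(e^{-cn})$. For $t\le r\le3/4$, use $a\le1$ and the bound $b(r)\le Cn^{-1/2}r^{1/6}$ from Lemma 4.2. After integration in $s$, this range contributes at most
$$Ce^{-c/z^2}n^{-1/2}\int_t^\infty\frac{r^{1/6}}{\sqrt{r-t}}\,e^{-cn(r^{2/3}-t^{2/3})}dr\le Ce^{-c/z^2}n^{-1/2}t^{2/3}.$$
Since $t^{2/3}\asymp n^{-1}z^{-2}$ and $z\ge n^{-1/2}$, both contributions are $O(n^{-3/2}z^{5/2})$.

Where $y_1,y_2\le\delta/2$, Lemma 4.2 applies at $s$ and $r$. Let $\bar a,\bar b$ be its approximations without the remainders. By Taylor's formula, the numerator in (16) is
$$e^{-\lambda d}\Bigl[\bar a\bar b-y_1\bar a'\bar b+y_2\bar a\bar b'+\tfrac12\lambda'(y_1^2-y_2^2)\bar a\bar b\Bigr]+O\Bigl(h\ell^2\bigl(z^{5/2}+d^2/\delta^2\bigr)e^{-c\lambda d}\Bigr).$$
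The term containing $\lambda'$ integrates to zero by antisymmetry. Extending the other integrals to the whole quadrant costs $O(h\ell^3e^{-c/z^2})$. Hence
$$\psi_\lambda=\frac{\ell}{2\sqrt2}\Bigl[\bar a\bar b+\frac{\ell^2}4\bigl(\bar a\bar b'-\bar a'\bar b\bigr)\Bigr]+O(h\ell^3z^{5/2}).$$
Now $\rho+\tilde\rho=-\ell^2/(4\delta)$. Also $(\log(q/p))'=1/(2\delta)$, so $\bar a\bar b'-\bar a'\bar b=h\ell^2(1+O(z))/(2\delta)$. Multiplying out gives (14).

The left side of (15) equals $E(\sup_Jf-M)^+$. By symmetry it suffices to bound $E(\max_{[0,2\tau]}f-M)^+$. Let $T$ be the part of the Poisson sample in $(2\tau,1]$. The event $T=\emptyset$ contributes $O(e^{-cn})$.

Given a nonempty $T$, the variable $\max_{[0,2\tau]}f-f(2\tau)$ is independent of $M_T-f(2\tau)$ and has the law of $|f(0)-f(2\tau)|$. Thus
$$E\Bigl[\bigl(\max_{[0,2\tau]}f-M_T\bigr)^+\Bigm|T\Bigr]\le2\psi_T(0)\le4\psi_T(\tau).$$
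The second inequality holds because $\psi_T$ is nonnegative and, by Lemma 3.1, concave on $[0,2\tau]$. Restricting to samples with no point in $[0,2\tau]$ shows that
$$E[\psi_T(\tau);T\ne\emptyset]\le e^{\lambda(0,2\tau)}\psi_\lambda(\tau).$$
This is $O(n^{-3/2})$, by (14) and $\lambda(0,2\tau)=O(1)$. ∎

For $\lambda_0$, the leading factor in (14) is the constant
$$c_n=\frac{h\ell_0^3}{2\sqrt2}=\tfrac12A_1n^{-3/2}.$$

LEMMA 4.4. *We have*
$$\mathcal E(\lambda_0)=R_n+\tfrac12A_1\sigma^2n^{-3/2}\log n+O(n^{-3/2}). \tag{17}$$
*Suppose that $\lambda=(1+\eta)\lambda_0$, where $\eta\ge-1/2$, $\eta=O_*(z/(1+z))$, and $\int_I(\eta+\frac23\omega)^2d\lambda_0=O(1)$ for a sufficiently small $z_1$. Then*
$$\mathcal E(\lambda)+c_n(|\lambda|-n)=R_n+O(n^{-3/2}). \tag{18}$$

*Proof.* Since $\kappa^2z^2\lambda_0=1/\delta$, formulas (10) and (11) give
$$\int_IN(\ell_0)\,d\lambda_0=3\theta\log n+O(1),\qquad\int_I\omega^2d\lambda_0=3\sigma^2\log n+O(1). \tag{19}$$
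For $v=\delta^{1/6}$, Fubini's theorem gives
$$\int_0^1hv\,(U+V)v\,dt=\frac1{2\sqrt\pi}\iint_{s<t}p(s)q(t)\frac{(v(t)-v(s))^2}{(t-s)^{3/2}}\,ds\,dt.$$
The density of $\beta_{2/3}$ is $\pi\kappa^{-2}hv$, and $\ell_0=\kappa n^{-1/2}v$. It follows that $c_n\int\omega\,d\beta_{2/3}=A_2n^{-2}$. By Lemma 4.3, (10) and (19),
$$-\frac d{dn}\mathcal E(n\beta_{2/3})=\int\psi_{\lambda_0}\,d\beta_{2/3}=\frac{A_1}{2n^{3/2}}-\frac{A_2}{n^2}+\frac{3A_1\theta\log n}{2n^{5/2}}+O(n^{-5/2}).$$
By dominated convergence, $\mathcal E(n\beta_{2/3})\to0$. Integrating from $n$ to infinity proves (17).

The intensities $\lambda_u=(1+u\eta)\lambda_0$, $0\le u\le1$, are uniformly admissible, and $\lambda_u^{-1/2}=\ell_0(1+O_*(z))$. By Lemmas 4.1 and 4.3,
$$\psi_{\lambda_u}=c_n\bigl(1-\omega-\tfrac32u\eta+O(z^2)\bigr)\ \text{ on }I,\qquad\psi_{\lambda_u}=O(c_n)\ \text{ on }J.$$
Using (10), we get
$$\mathcal E(\lambda_0)-\mathcal E(\lambda)=\int_0^1\!\!\int\psi_{\lambda_u}\eta\,d\lambda_0\,du=c_n\int_I\bigl(\eta-\omega\eta-\tfrac34\eta^2\bigr)d\lambda_0+O(c_n).$$
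Here $\int_I\eta\,d\lambda_0=|\lambda|-n+O(1)$, and
$$-\omega\eta-\tfrac34\eta^2=\tfrac13\omega^2-\tfrac34\bigl(\eta+\tfrac23\omega\bigr)^2.$$
So (18) follows from (17) and (19). ∎

The last lemma returns to exactly $n$ observations and an arbitrary distribution.

LEMMA 4.5. *Let $\lambda$ be admissible and let $z_1$ be fixed and sufficiently small. Uniformly over all algorithms $\mu$,*
$$e_n(\mu)\ge\mathcal E(\lambda)+\int\psi_\lambda\,d\lambda-n\int_I\psi_\lambda\,d\mu-Cn^{-3/2}. \tag{20}$$

*Proof.* For $0\le y\le1$, the bound $(1-y)e^y\ge1-y^2$ and Bernoulli's inequality give
$$e^{-ny}(1-ny^2)\le(1-y)^n\le e^{-ny}. \tag{21}$$
We deduce that for every $\Lambda\ge0$,
$$(1-y)^n\ge e^{-\Lambda}\Bigl(1+\Lambda-ny-\frac{(1+\Lambda)^3}n\Bigr). \tag{22}$$
Indeed, if the right side is positive, then $ny<1+\Lambda$ and $ny^2<(1+\Lambda)^2/n<1$. In that case (22) follows from (21) and the tangent inequality $e^{-ny}\ge e^{-\Lambda}(1+\Lambda-ny)$.

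In (1), keep only the levels $x>\sup_Jf$, and apply (22) with $y=\mu\{f>x\}$ and $\Lambda=\Lambda_x$. At these levels $\{f>x\}\subset I$, so the term containing $ny$ subtracts at most $n\int_I\psi_\lambda\,d\mu$.

Over all levels in $(f_*,f^*)$, the expected integral of $(1+\Lambda_x)e^{-\Lambda_x}$ is $\mathcal E(\lambda)+\int\psi_\lambda\,d\lambda$. The omitted levels account for $O(n^{-3/2})$ of it, by (15) applied to $\lambda/2$.

The cubic term subtracts at most $Cn^{-1}\mathcal E(\lambda/2)$. Since $\lambda/2\ge cn\beta_{2/3}$, this is $O(n^{-3/2})$ by (17). ∎

We can now prove the second main result.

THEOREM 4.1. *As $n\to\infty$, the smallest mean error of a random non-adaptive algorithm is*
$$e_n(\mu_n)=A_1n^{-1/2}-A_2n^{-1}+A_3n^{-3/2}\log n+O(n^{-3/2}).$$
*The same expansion holds for the error of the mixture*
$$\nu_n=\Bigl(1-\frac\gamma{\sqrt n}\Bigr)\beta_{2/3}+\frac\gamma{\sqrt n}\,\beta_{1/3},\qquad\gamma=\frac{2\sigma\,\mathcal B(1/3,1/3)}{3\kappa}\approx0.3755.$$
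*For each fixed $\varphi\in C^\infty[0,1]$, we have $\int\varphi\,d\mu_n=\int\varphi\,d\beta_{2/3}+O(n^{-1/2})$.*

*Proof.* For the upper bound, note that $n\nu_n=(1-\gamma n^{-1/2}+\frac23\sigma\kappa z)\lambda_0$. Take the cutoff with $\epsilon=1$, and put
$$\eta=-\gamma n^{-1/2}+\tfrac23\sigma\kappa z\chi,\qquad\lambda=(1+\eta)\lambda_0.$$
Then $\lambda\le n\nu_n$, and $|\lambda|=n+O(1)$ by (10). By (11), $\eta+\frac23\omega=O(n^{-1/2}+z\delta^{1/6})$ on $I$, so Lemma 4.4 applies. With (21) it gives
$$e_n(\mu_n)\le e_n(\nu_n)\le\mathcal E(n\nu_n)\le\mathcal E(\lambda)=R_n+O(n^{-3/2}). \tag{23}$$

For the lower bound, fix $\varphi\in C^\infty[0,1]$ and define
$$v_1=\omega+n^{-1/2}\varphi,\qquad v_2=v_1\omega-\tfrac13v_1^2+\tfrac13(U+V)(\ell_0v_1)-N(\ell_0).$$
By Lemma 4.1, $v_1=O_*(z)$ and $v_2=O_*(z^2)$. Now let $\lambda=\ell^{-2}$, where
$$\ell=\ell_0\Bigl(1+\chi\bigl(\tfrac13v_1+\tfrac13v_2-z^{9/4}\bigr)\Bigr).$$
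Choose the cutoff level $\epsilon$ so small that $|\ell/\ell_0-1|\le1/10$. Then $\lambda$ is admissible.

We have both $\ell/\ell_0=1+\frac13v_1+O_*(z^{3/2})$ and $\ell/\ell_0=1+O_*(z^{1/2})$. Lemma 4.1 therefore gives
$$(U+V)\ell=\omega+\tfrac13(U+V)(\ell_0v_1)+O(z^{5/2}),\qquad N(\ell)=N(\ell_0)+O(z^{5/2}).$$
Where $z\le\epsilon$,
$$(\ell/\ell_0)^3=1+v_1+\tfrac13v_1^2+v_2-3z^{9/4}+O(z^3).$$
Substitute these expressions in (14). The terms of order $z^2$ cancel by the choice of $v_2$, leaving
$$\psi_\lambda=c_n\bigl(1+n^{-1/2}\varphi-3z^{9/4}+O(z^{5/2})\bigr).$$
So we may fix $z_1$ small enough that
$$c_n\bigl(1+n^{-1/2}\varphi-4z^{9/4}\bigr)\le\psi_\lambda\le c_n\bigl(1+n^{-1/2}\varphi\bigr)\quad\text{on }I.$$
For large $n$, $1+n^{-1/2}\varphi$ is positive. Lemma 4.5 and (10) then give, for every $\mu$,
$$e_n(\mu)\ge\mathcal E(\lambda)+c_n\int_{[0,1]}\bigl(1+n^{-1/2}\varphi\bigr)\,d(\lambda-n\mu)-Cn^{-3/2}.$$

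The function $\eta=\lambda/\lambda_0-1$ is $O_*(z/(1+z))$, exceeds $-1/2$, and equals $-\frac23\omega+O(n^{-1/2}+z^2)$ on $I$. Hence (18) applies. Also $\int|\eta|\,d\lambda_0\le C\int z\,d\lambda_0=O(\sqrt n)$. We conclude that
$$e_n(\mu)\ge R_n+\frac{A_1}{2n}\int\varphi\,d(\beta_{2/3}-\mu)-C_\varphi n^{-3/2}\quad\text{for every }\mu. \tag{24}$$

Taking $\varphi=0$ and using (23) proves both expansions. Taking $\mu=\mu_n$ and using (24) for $\varphi$ and $-\varphi$ proves the last assertion. ∎

The final theorem compares the optimum with distributions chosen without knowledge of $n$.

THEOREM 4.2. *As $n\to\infty$,*
$$e_n(\beta_{2/3})-e_n(\mu_n)=\tfrac12A_1\sigma^2\,n^{-3/2}\log n+O(n^{-3/2}),$$
*where $\frac12A_1\sigma^2\approx0.00768$. For every other fixed distribution $\mu$, we have $n\bigl(e_n(\mu)-e_n(\mu_n)\bigr)\to\infty$.*

*Proof.* By (21) and (17),
$$0\le\mathcal E(\lambda_0)-e_n(\beta_{2/3})\le Cn^{-1}\mathcal E(\lambda_0/2)=O(n^{-3/2}).$$
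The first assertion follows from (17) and Theorem 4.1. If $\mu\ne\beta_{2/3}$, then a smooth $\varphi$ can make $\int\varphi\,d(\beta_{2/3}-\mu)$ arbitrarily large. The second assertion therefore follows from (23) and (24). ∎

## 5. Conclusions

For independent, identically distributed sites and each $n\ge2$, the optimal distribution is the one that makes the last observation equally valuable everywhere in the interval. These distributions converge weakly to Beta(2/3,2/3). Yet each of them has mass of order $t^{1/4}$ near an endpoint, while the limit has mass of order $t^{2/3}$.

Within this class, the benefit of knowing $n$ in advance is small. Beta(2/3,2/3) eventually beats every other fixed distribution, and its relative excess over the optimum is asymptotic to $\sigma^2(\log n)/(2n)$. The mixture in Theorem 4.1 reduces this to $O(1/n)$. We have not found a closed form for $\mu_n$ when $n\ge4$, nor determined the term of order $n^{-3/2}$ in the minimal error.
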